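# Sharp Bounds on the Support of Least Favorable Priors under Bregman Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $n$-dimensional parameter is estimated under a Bregman loss from an observation with $N$ possible values, and that the prior obeys $k$ moment constraints. Dytso, Goldenbaum, Poor and Shamai showed that some least favorable prior has at most $N(k+1)(n+1)$ mass points, and at most $N(k+1)$ under Tweedie compatibility. This paper shows that the exact worst-case numbers are $nN+k+1$ and $N+\max\{k-1,0\}$, for all $n,N,k$ and every Bregman loss. It then shows that the dimension drops out if a small loss of risk is allowed. For a loss with condition number $\kappa$, a fraction $1-\varepsilon$ of the largest Bayesian risk is attained with $N+k+\lceil\kappa N/\varepsilon\rceil$ mass points, with all constraints satisfied exactly. The leading constant is optimal, and for $\varepsilon\le1/25$ the worst-case number has order $k+N\min\{n,\kappa/\varepsilon\}$, uniformly in all five parameters. A version with additive error holds for continuous observations.

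## 1 INTRODUCTION

Let $x\in\Omega\subseteq\mathbb R^n$ be an unknown parameter, and let $Y\in\mathcal Y$ be drawn from $P_{Y|X=x}$. Under a loss function $\ell$, an estimator $g$ has risk
$$r(x,g):=\mathbb E\big[\ell(x,g(Y))\,\big|\,X=x\big],$$
and a prior $P$ has Bayesian risk
$$R(P):=\inf_g\mathbb E_P[r(X,g)].$$
A prior that maximizes $R$ over a given class is called *least favorable*. Such priors give the best Bayesian lower bound on the minimax risk and are the usual route to minimax estimators.

The maximization runs over an infinite-dimensional set. If $d$ mass points are known to suffice, it becomes a problem in $nd+d$ real variables. The aim of this work is to find the smallest $d$ that can be guaranteed, both for exact and for approximate maximizers.

The paper is organized as follows. The rest of this section fixes notation and reviews past work. Section 2 describes the model and the assumptions. Section 3 states the results, and Section 4 proves the three theorems. Section 5 treats binomial and Gaussian examples. The appendix proves a structural result on Tweedie compatibility.

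### 1.1 Notational Remarks

We write $\|\cdot\|$ for a Euclidean or Hilbert norm, $\|\cdot\|_\infty$ for the maximum norm, $e_a$ for the standard basis vectors, and $\delta_x$ for the unit mass at $x$. The probability, or density, of the output $y$ given $x$ is $W(y|x)$. All sets and functions are Borel.

### 1.2 Past Work

The closest work is that of Dytso et al. (2022). Building on Witsenhausen (1980) and on Dubins' theorem, they obtained the bounds $N(k+1)(n+1)$ and $N(k+1)$ quoted above. Their Proposition 1 also states the bound $(n+1)(N-1)+k+1$ for compact $\Omega$ and continuous constraints. Its proof uses $(n+1)N-1+k$ hyperplanes and therefore yields $(n+1)N+k$. Theorem 1 below shows that the stated bound fails whenever $N\le n$.

Bohnenblust, Karlin and Shapley (1950) showed that if the payoff of a continuous game is convex in a $q$-dimensional strategy of the minimizer, the maximizer needs only $q+1$ pure strategies. This gives $nN+1$ mass points for squared error, compact $\Omega$, continuous $W$ and $k=0$. Part (a) of Theorem 1 extends that count by a short argument of classical type, based on Richter (1957). The main content of Theorem 1 lies in parts (b) and (c).

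For $N=1$, $k=0$ and squared error, the largest Bayesian risk is the squared radius of the smallest ball containing $\Omega$. Sparse approximate maximizers then correspond to core-sets. Their optimal size has order $1/\varepsilon$; see Bădoiu and Clarkson (2008) and Brandenberg and König (2013). Theorem 2 extends this to noisy observations, moment constraints and Bregman losses. Our lower bounds use the regular simplex, the extremal example of that literature, as one ingredient.

Algorithms for approximately least favorable priors are studied by Aradillas Fernández et al. (2025) and Montiel Olea and Zubova (2026). For the bounded normal mean, Barletta and Dytso (2026) give lower bounds on the support size of the exact least favorable prior.

## 2 PRELIMINARIES AND PROBLEM STATEMENT

### 2.1 Bregman Divergence and Bayesian Risk

Let $\mathcal C\subseteq\mathbb R^n$ be a convex set with nonempty interior that contains $\Omega$. Let $\phi:\mathcal C\to\mathbb R$ be strictly convex and continuously differentiable. Throughout, the loss is
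$$\ell(u,v)=\phi(u)-\phi(v)-\langle u-v,\nabla\phi(v)\rangle .$$
Suppose that $X$ and $\phi(X)$ are integrable under $P$, and put $g_P(y):=\mathbb E_P[X|Y=y]$. The Pythagorean identity (Banerjee et al., 2005) states that, for every estimator $g$ with values in $\mathcal C$,
$$\mathbb E_P[r(X,g)]=R(P)+\mathbb E_P\big[\ell(g_P(Y),g(Y))\big].\tag{1}$$
In particular, $R(P)=\mathbb E_P[\phi(X)]-\mathbb E_P[\phi(g_P(Y))]$. When $\Omega$ and $\mathcal Y$ are finite, this expression is jointly continuous in the masses, their locations and $W$.

### 2.2 Moment Set

Given $f_1,\dots,f_k:\Omega\to\mathbb R$ and $c_1,\dots,c_k\in\mathbb R$, let $\mathcal H_k$ be the set of priors on $\Omega$ under which $X$, $\phi(X)$ and all $f_j(X)$ are integrable and
$$\mathbb E_P[f_j(X)]\le c_j,\qquad 1\le j\le k.$$
A prior in $\mathcal H_k$ is *strictly feasible* if all $k$ inequalities are strict.

### 2.3 Conditional Expectation

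For finite $\mathcal Y$, identity (1) shows that $R(P)\le\mathbb E_P[r(X,g)]$, with equality if and only if $P$ satisfies the *balance equations*
$$\int W(y|x)\,(x-g(y))\,\mathrm dP(x)=0,\qquad y\in\mathcal Y.\tag{2}$$
Following Dytso et al. (2022), we call a model *Tweedie compatible*, or T-compatible, if any two priors in $\mathcal H_k$ with the same output distribution have almost surely the same conditional mean.

### 2.4 Problem Statement

Each result says which of the following assumptions it uses.

**Assumption 1.** $|\mathcal Y|\le N$.

**Assumption 2.** The model is T-compatible.

**Assumption 3.** The loss has condition number at most $\kappa\ge1$. That is, for some $\alpha>0$,
$$\alpha\|u-v\|^2\le\ell(u,v)\le\kappa\alpha\|u-v\|^2,\qquad u,v\in\operatorname{conv}\Omega.$$

Squared error has $\kappa=1$. We ask how many mass points are needed to match, or nearly match, the risk of an arbitrary $P\in\mathcal H_k$ by a prior in $\mathcal H_k$. The answer applies to a least favorable prior whenever one exists, for example when $\mathcal H_k$ is compact and $R$ is upper semicontinuous.

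## 3 MAIN RESULTS

The first theorem settles the exact problem.

**Theorem 1** *(Least Favorable Distribution).* Let $n,N\ge1$ and $k\ge0$, and let Assumption 1 hold.

- **(a)** For every $P\in\mathcal H_k$ there is $Q\in\mathcal H_k$ with $R(Q)\ge R(P)$ and at most $nN+k+1$ mass points.
- **(b)** Under Assumption 2, $N+\max\{k-1,0\}$ mass points suffice.
- **(c)** For all $n,N,k$ and every $\phi$, each of these bounds is attained. More precisely, there is a model satisfying the respective assumptions in which least favorable priors exist and all have exactly the stated number of mass points. In these models $W$ and the $f_j$ are continuous and $\Omega$ is compact. The set $\Omega$ is also convex, except for (b) with $k=0$.

The bound in (b) does not involve $n$. However, T-compatibility is very restrictive for finite alphabets, as the next result shows. It also explains the exception in (c). The proof is in the appendix.

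**Proposition 1.** Let Assumption 1 hold, and suppose that $\mathcal H_k$ contains a strictly feasible prior, as it does when $k=0$. Then the model is T-compatible if and only if the vectors $W(\cdot|x)$, $x\in\Omega$, are linearly independent. In particular, T-compatibility forces $|\Omega|\le N$.

We therefore look for a dimension-free bound that does not need Assumption 2. For $\varepsilon\in(0,1)$, let $d(n,N,k,\kappa,\varepsilon)$ be the smallest integer $d$ with the following property. In every model satisfying Assumptions 1 and 3, each $P\in\mathcal H_k$ admits a $Q\in\mathcal H_k$ with at most $d$ mass points and $R(Q)\ge(1-\varepsilon)R(P)$.

**Theorem 2** *(Nearly Least Favorable Distribution).*

- **(a)** For all values of the parameters,
$$d(n,N,k,\kappa,\varepsilon)\le k+\min\big\{nN+1,\;N+\lceil\kappa N/\varepsilon\rceil\big\}.$$
- **(b)** There is an absolute constant $c_0>0$ such that, whenever $\varepsilon\le1/25$,
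$$d(n,N,k,\kappa,\varepsilon)\ge c_0\big(k+N\min\{n,\kappa/\varepsilon\}\big).$$
- **(c)** For fixed $N,k,\kappa$,
$$\lim_{\varepsilon\downarrow0}\ \varepsilon\,\sup_n d(n,N,k,\kappa,\varepsilon)=\kappa N.$$

If the error is measured additively, Assumption 1 can be removed too. Let $\mathcal Y$ be a subset of a Euclidean space, and let $W(y|x)$ be a jointly measurable density with respect to a $\sigma$-finite measure $\mu$. Define
$$\Gamma:=\sup_P\int\frac{\mathbb E_P[W(y|X)^2]}{\mathbb E_P[W(y|X)]}\,\mathrm d\mu(y),$$
where $P$ ranges over finitely supported priors and $0/0=0$. Thus $\Gamma-1$ is the largest $\chi^2$-information between $X$ and $Y$. Under Assumption 1 we have $\Gamma\le N$.

**Theorem 3** *(General Observations).* Suppose that $\Omega$ is compact with diameter $\Delta>0$, that $\ell(u,v)\le\beta\|u-v\|^2$ on $\operatorname{conv}\Omega$, and that $\Gamma<\infty$. For every $P\in\mathcal H_k$ and $\varepsilon>0$ there is $Q\in\mathcal H_k$ with $R(Q)\ge R(P)-\varepsilon$ and at most
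$$k+1+\big\lceil3\beta\Delta^2\Gamma/\varepsilon\big\rceil$$
mass points.

## 4 PROOFS OF THE MAIN THEOREMS

### 4.1 Preliminaries

We use two published results.

**Richter's theorem** (Richter, 1957). Given a probability measure and finitely many real functions that are integrable under it, there is a finitely supported probability measure on the same space under which these functions have the same integrals.

**Ramanujan graphs** (Marcus, Spielman and Srivastava, 2018, Theorem 1.1). For every $q\ge3$ and every even $M\ge2$ there is a $q$-regular bipartite multigraph on $M$ vertices whose adjacency eigenvalues, apart from one copy each of $\pm q$, are at most $2\sqrt{q-1}$ in absolute value.

The first lemma is the standard reduction to a basic solution of a linear program.

**Lemma 1.** Let $F:\Omega\to\mathbb R^q$ and $\psi:\Omega\to\mathbb R$ be integrable under a prior $P$. Suppose that the constant $1$ is a linear combination of the components of $F$. Then there is a finitely supported prior $Q$ such that $\mathbb E_QF=\mathbb E_PF$, $\mathbb E_Q\psi\ge\mathbb E_P\psi$, and the vectors $F(x)$, $x\in\operatorname{supp}Q$, are linearly independent.

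*Proof.* By Richter's theorem, some finitely supported $Q$ has the first two properties. Take one with the smallest support. A linear dependence would give a signed measure $\nu\ne0$ on this support with $\int F\,\mathrm d\nu=0$, and hence with total mass zero. Choose its sign so that $\int\psi\,\mathrm d\nu\ge0$. Increasing $t$ from zero until a mass of $Q+t\nu$ vanishes contradicts minimality. ∎

The second lemma is a form of trace duality. It supplies an approximate linear dependence when no exact one is available.

**Lemma 2.** Let $b_1,\dots,b_M$ lie in a real Hilbert space, and let $\mathcal L\subseteq\mathbb R^M$ be a subspace of dimension at least $D\ge1$. Then some $v\in\mathcal L$ satisfies
$$\|v\|_\infty=1,\qquad\Big\|\sum_iv_ib_i\Big\|\le\frac1D\sum_i\|b_i\|.$$

*Proof.* Put $Tv=\sum_iv_ib_i$, and let $\gamma$ be the minimum of $\|Tv\|$ over $v\in\mathcal L$ with $\|v\|_\infty=1$. We may assume $\gamma>0$, so that $T$ is injective on $\mathcal L$. On $E=T\mathcal L$, the functional $Tv\mapsto v_i$ has norm at most $1/\gamma$. It is therefore represented by some $a_i\in E$ with $\|a_i\|\le1/\gamma$. Every $z\in E$ satisfies $z=\sum_i\langle a_i,z\rangle b_i$. Taking the trace in an orthonormal basis of $E$ gives
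$$D\le\dim E=\sum_i\langle a_i,b_i\rangle\le\frac1\gamma\sum_i\|b_i\|.\qquad∎$$

### 4.2 Proof of Theorem 1: Upper Bounds

Let $g=g_P$, with arbitrary values in $\Omega$ at outputs of probability zero, and let $\psi=r(\cdot,g)$.

For (a), apply Lemma 1 to
$$F(x)=\Big(1,\ f_1(x),\dots,f_k(x),\ \big(W(y|x)(x-g(y))\big)_{y\in\mathcal Y}\Big).$$
The resulting $Q$ lies in $\mathcal H_k$, has at most $1+k+nN$ mass points, and satisfies (2). Hence
$$R(Q)=\mathbb E_Q\psi\ge\mathbb E_P\psi=R(P).\tag{3}$$

For (b), use $F(x)=(W(\cdot|x),f_1(x),\dots,f_k(x))$ instead. Now $Q\in\mathcal H_k$ has at most $N+k$ mass points and the same output distribution as $P$. By Assumption 2 its conditional mean is $g$, so (3) holds again.

It remains to exclude $N+k$ mass points when $k\ge1$. In that case the vectors $F(x)$, $x\in\operatorname{supp}Q$, would form a basis of $\mathbb R^{N+k}$. Some signed measure $\nu$ on $\operatorname{supp}Q$ would then satisfy $\int W(y|x)\,\mathrm d\nu=0$ for all $y$ and $\int f_j\,\mathrm d\nu=-1$ for all $j$. For small $t>0$, the measure $Q+t\nu$ would be a strictly feasible prior. Proposition 1 would give $|\Omega|\le N$, a contradiction. ∎

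### 4.3 Proof of Theorem 1: Sharpness

A channel specified on a finite set $S$ extends continuously to $\mathbb R^n$: average the distributions $W(\cdot|s)$ with weights proportional to $\prod_{s'\in S\setminus\{s\}}\|x-s'\|^2$. We use this extension below.

We first construct a compact convex set $\Omega$, a continuous channel with outputs $1,\dots,N$, an estimator $g$, a number $V>0$ and a set $S\subset\Omega$ of $nN+1$ points with two properties:

- **(P1)** $r(x,g)\le V$ on $\Omega$, with equality exactly on $S$.
- **(P2)** The signed measures on $S$ that satisfy (2) form a line, spanned by a prior that charges every point of $S$.

#### 4.3.1 The Case $n\ge2$

Take a closed ball in the interior of $\mathcal C$ with center $g_0$. Let $V>0$ be the minimum of $\ell(\cdot,g_0)$ on its boundary. Every ray from $g_0$ contains a point of the ball at which $\ell(\cdot,g_0)=V$.

Choose distinct unit vectors $u_0$ and $u_{y,j}$, for $1\le y\le N$ and $1\le j\le n$, such that each simplex $\operatorname{conv}\{u_0,u_{y,1},\dots,u_{y,n}\}$ has the origin in its interior. To obtain them, fix one vertex of a regular simplex and slightly perturb the others in $N$ different ways. Let $x_0$ and $x_{y,j}$ be points of level $V$ on the corresponding rays. Let $S$ be the set of these points, and put $\Omega=\operatorname{conv}S$.

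Set $g\equiv g_0$, $W(y|x_0)=1/N$ and $W(y|x_{y,j})=1$, and extend $W$ continuously. Then $r(x,g)=\ell(x,g_0)$, so (P1) follows from strict convexity.

The balance equation for the output $y$ is a linear relation among $x_0-g_0,x_{y,1}-g_0,\dots,x_{y,n}-g_0$. Such a relation is unique up to scale, and its coefficients can all be taken positive. The equation therefore says that the mass at each $x_{y,j}$ is a fixed positive multiple of the mass at $x_0$. This proves (P2).

#### 4.3.2 The Case $n=1$

Take an interval $[a_0,a_0+2N\rho]$, $\rho>0$, in the interior of $\mathcal C$. Let $V>0$ be the minimum of $\ell(u,v)$ over pairs in this interval with $|u-v|=\rho$. The intermediate value theorem gives points
$$a_0<g(1)<a_1<\dots<g(N)<a_N,$$
each within $\rho$ of the previous one, such that $\ell_y:=\ell(\cdot,g(y))$ equals $V$ at $a_{y-1}$ and at $a_y$. Put $S=\{a_0,\dots,a_N\}$ and $\Omega=[a_0,a_N]$. Let the output be $1$ on $[a_0,g(1)]$ and $N$ on $[g(N),a_N]$.

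On $[g(y),g(y+1)]$, the function $\ell_y$ increases and $\ell_{y+1}$ decreases. Their difference is affine with positive slope and vanishes at $a_y$. Since $\ell_y'(a_y)>0>\ell_{y+1}'(a_y)$, the ratio
$$w_0=\frac{\ell_y-V}{\ell_y-\ell_{y+1}}$$
extends continuously to $a_y$ and takes values in $(0,1)$. Choose a continuous $[0,1]$-valued function $w$ with $w(g(y))=0$ and $w(g(y+1))=1$, such that $w<w_0$ to the left of $a_y$ and $w>w_0$ to the right. Set $W(y+1|x)=w(x)$ and $W(y|x)=1-w(x)$. Then
$$r(\cdot,g)-V=(w_0-w)(\ell_y-\ell_{y+1}),$$
which is negative except at $a_y$. Together with the monotonicity of $\ell_1$ and $\ell_N$ on the two end intervals, this proves (P1).

The balance equation for $y$ says that the mass at $a_y$ is a fixed positive multiple of the mass at $a_{y-1}$. This proves (P2).

#### 4.3.3 Adding the Constraints

Choose distinct $z_1,\dots,z_k\in\Omega\setminus S$. Choose continuous functions $\chi_j:\Omega\to[0,1]$ with disjoint supports such that $\chi_j=1$ exactly at $z_j$. For small $\tau>0$, put
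$$f_j(x)=-\big(V-r(x,g)\big)\chi_j(x),\qquad c_j=\tau f_j(z_j).$$
Every $P\in\mathcal H_k$ satisfies
$$R(P)\le\mathbb E_P[r(X,g)]\le V+\sum_j\mathbb E_P[f_j(X)]\le V+\sum_jc_j .$$
Equality holds throughout if and only if $P$ satisfies (2), is supported on $S\cup\{z_1,\dots,z_k\}$, and gives mass $\tau$ to each $z_j$.

Under these conditions, (2) and the normalization form $nN+1$ linear equations for the $nN+1$ masses on $S$. By (P2), the system is nonsingular and its solution is strictly positive at $\tau=0$. The solution stays positive for small $\tau>0$, and the resulting prior meets every constraint with equality. Hence the least favorable prior is unique and has $nN+k+1$ mass points.

#### 4.3.4 The T-Compatible Case

Restrict $\phi$ to a line through the interior of $\mathcal C$. If $N=1$, let $S_0$ be a single interior point. If $N\ge2$, use Section 4.3.2 with $N-1$ outputs, and keep only its $N$ distinguished points, which we call $S_0$. By (P1) and (P2),
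$$\max_{\operatorname{supp}P\subsetneq S_0}R(P)<\max_{\operatorname{supp}P\subseteq S_0}R(P).\tag{4}$$
Add an output of probability zero, and replace the resulting $N\times N$ matrix $W$ by $(1-\eta)W+\eta I$. Its determinant is a nonzero polynomial in $\eta$. For small $\eta>0$ the matrix is therefore invertible, and (4) persists by continuity. The output distribution now determines the prior on $S_0$. Taking $\Omega=S_0$ settles $k=0$.

For $k\ge1$, let $\Omega$ be a compact segment containing $S_0$ and $k-1$ further points $z_1,\dots,z_{k-1}$. Call the set of all these points $S_1$, and extend $W$ continuously. Let $\chi_j$ be continuous, equal to $1$ at $z_j$, and zero on the rest of $S_1$. Impose the $k$ constraints
$$\mathbb E[-\chi_j(X)]\le-\tau\quad(j<k),\qquad\mathbb E\Big[\operatorname{dist}(X,S_1)+\sum_{j<k}\chi_j(X)\Big]\le(k-1)\tau.$$
Adding them shows that $\mathcal H_k$ consists exactly of the priors
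$$(1-(k-1)\tau)P_0+\tau\sum_{j<k}\delta_{z_j},\qquad\operatorname{supp}P_0\subseteq S_0.\tag{5}$$
The output distribution determines $P_0$, so the model is T-compatible. For small $\tau>0$, every maximizing $P_0$ charges all of $S_0$. This is trivial for $N=1$, and follows from (4) and continuity otherwise. Every least favorable prior thus has $N+k-1$ mass points. ∎

### 4.4 Proofs of Theorem 2(a) and Theorem 3

We remove mass points one at a time. The next lemma shows that the cost of a removal decays quadratically in the support size, so the costs can be summed.

**Lemma 3.** Let $P\in\mathcal H_k$ be supported on exactly $M$ points. In each of the following cases there is $Q\in\mathcal H_k$ with fewer than $M$ mass points that satisfies the stated bound.

- **(i)** Under Assumptions 1 and 3, if $D:=M-N-k\ge1$, then $R(Q)\ge(1-\kappa N/D^2)R(P)$.
- **(ii)** Under the hypotheses of Theorem 3, if $D:=M-k-1\ge1$, then $R(Q)\ge R(P)-\tfrac52\beta\Delta^2\Gamma/D^2$.

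*Proof.* The members of $\mathcal H_k$ supported in $\operatorname{supp}P$ form a compact polytope. As an infimum of linear functions, $R$ attains its maximum there. If a maximizer has fewer than $M$ mass points, take it as $Q$. Otherwise we may assume that $P=\sum_ip_i\delta_{x_i}$ is itself a maximizer.

Write $g=g_P$ and $\pi_i(y)=\mathbb P[X=x_i|Y=y]$. Expectations below are under $P$. In case (i), put $\beta=\kappa\alpha$.

*Feasible perturbations.* Let $\mathcal L$ consist of the vectors $v\in\mathbb R^M$ such that $\sum_ip_iv_if_j(x_i)=0$ for all $j$ and

- $\sum_ip_iv_iW(y|x_i)=0$ for all $y$, in case (i);
- $\sum_ip_iv_i=0$, in case (ii).

Then $\dim\mathcal L\ge D$. For $v\in\mathcal L$ with $\|v\|_\infty\le1$, the prior $P_v=\sum_ip_i(1+v_i)\delta_{x_i}$ belongs to $\mathcal H_k$. Its output distribution has density $1+u$ with respect to that of $P$, where $u=\sum_iv_i\pi_i$.

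Put $z=g_{P_v}-g$, with $z=0$ where $1+u=0$. Since $\sum_i\pi_i(x_i-g)=0$,
$$(1+u)z=\sum_iv_i\pi_i(x_i-g).\tag{6}$$
Identity (1) for $P_v$ gives
$$R(P_v)\ge R(P)+\Lambda(v)-\beta\,\mathbb E\big[(1+u)\|z\|^2\big],\qquad\Lambda(v):=\sum_ip_iv_i\,r(x_i,g).\tag{7}$$
In each case we now find vectors $b_i$, independent of $v$, such that
$$\mathbb E\big[(1+u)\|z\|^2\big]\le\Big\|\sum_iv_ib_i\Big\|^2.\tag{8}$$

*Case (i).* Here $u=0$. By (6), inequality (8) holds with $b_i=\pi_i(x_i-g)\in L^2(P_Y;\mathbb R^n)$. Summing over outputs of positive probability, we have
$$\|b_i\|^2\le\Big(\sum_y\pi_i(y)\Big)\,\mathbb E\big[\pi_i\|x_i-g\|^2\big].$$
Since $\sum_i\sum_y\pi_i(y)\le N$, the Cauchy–Schwarz inequality and Assumption 3 give
$$\Big(\sum_i\|b_i\|\Big)^2\le N\,\mathbb E\|X-g(Y)\|^2\le\frac{N}{\alpha}R(P).\tag{9}$$

*Case (ii).* Every real $u$ satisfies $1+u\le\frac54\big((1+u)^2+u^2\big)$, and $\|z\|\le\Delta$. Hence
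$$(1+u)\|z\|^2\le\tfrac54\big(\|(1+u)z\|^2+\Delta^2u^2\big).$$
By (6), inequality (8) holds with $b_i=\frac{\sqrt5}2\,\pi_i\cdot(x_i-g,\ \Delta)\in L^2(P_Y;\mathbb R^{n+1})$. We have $\|b_i\|^2\le\frac52\Delta^2\,\mathbb E[\pi_i^2]$, so Cauchy–Schwarz gives
$$\Big(\sum_i\|b_i\|\Big)^2\le\frac52\Delta^2\sum_i\frac{\mathbb E[\pi_i^2]}{p_i}\le\frac52\Delta^2\Gamma.\tag{10}$$

*Removing a point.* Apply (7) and (8) to $tv$ for small $t$ of either sign. Since $P$ is a maximizer, $\Lambda$ must vanish on $\mathcal L$. Now take $v$ from Lemma 2, and choose its sign so that some $v_i=-1$. Then $Q=P_v$ has fewer than $M$ mass points, and
$$R(Q)\ge R(P)-\frac\beta{D^2}\Big(\sum_i\|b_i\|\Big)^2.$$
Substituting (9) or (10) completes the proof. ∎

**Proof of Theorem 2(a).** Theorem 1(a) gives the first term of the minimum. It also lets us assume that $P$ has finite support.

Put $D_0=\lceil\kappa N/\varepsilon\rceil$, and apply Lemma 3(i) as long as more than $N+k+D_0$ mass points remain. The values of $D$ that occur are distinct and exceed $D_0$. The fraction of the risk that is retained is therefore at least
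$$\prod_{D>D_0}\Big(1-\frac{\kappa N}{D^2}\Big)\ge1-\frac{\kappa N}{D_0}\ge1-\varepsilon.\qquad∎$$

**Proof of Theorem 3.** We first pass to a finite support. By (1), it suffices to consider estimators with values in $\operatorname{conv}\Omega$. These satisfy $0\le r\le\beta\Delta^2$ and
$$|r(x,g)-r(x',g)|\le\beta\Delta^2\|W(\cdot|x)-W(\cdot|x')\|_{L^1(\mu)}+\sup_{v\in\operatorname{conv}\Omega}|\ell(x,v)-\ell(x',v)|.$$
The space $L^1(\mu)$ is separable, and the distance from $W(\cdot|x)$ to a fixed element of it is measurable in $x$. Also, $\ell$ is uniformly continuous on $(\operatorname{conv}\Omega)^2$. For any $\eta>0$ we can thus split $\Omega$ into countably many Borel cells on each of which every $r(\cdot,g)$ oscillates by at most $\eta$.

Merge all but finitely many cells into a single cell of probability at most $\eta$. In each cell of positive probability, use Richter's theorem to replace $P$ by a finitely supported measure with the same mass and the same integrals of the $f_j$. The new prior lies in $\mathcal H_k$, and its risk differs from $R(P)$ by at most $\eta(1+\beta\Delta^2)$. Choose $\eta$ so that this is at most $\varepsilon/6$.

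Put $D_0=\lceil3\beta\Delta^2\Gamma/\varepsilon\rceil$, and apply Lemma 3(ii) until at most $k+1+D_0$ mass points remain. The further loss is at most $\frac52\beta\Delta^2\Gamma\sum_{D>D_0}D^{-2}\le5\varepsilon/6$. ∎

### 4.5 Proof of Theorem 2: Lower Bounds

Unused outputs, unused coordinates and trivial constraints can be added to any model. We may therefore use models with smaller $N$, $n$ or $k$.

#### 4.5.1 A Product Model

For $\rho\in(0,1]$, let $h$ be the even $C^1$ function with $h(0)=0$, $h''=2\kappa$ on $(-\rho,\rho)$, and $h''=2$ outside $[-\rho,\rho]$. Then $h(u)=\kappa u^2$ for $|u|\le\rho$, and $h(1)\le1+2\kappa\rho$.

Start from a *base model* with finitely many states $i$, vectors $\sigma_i$ and a channel $W(y|i)$. Let $B(p)$ be the minimum mean square error for estimating $\sigma_I$ when the state $I$ has distribution $p$. Attach a label $A\in\{1,\dots,t\}$ that does not affect the channel. For $\lambda>0$, put
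$$X=(\lambda\sigma_I,e_A),\qquad\phi(x',x'')=\|x'\|^2+\sum_{a=1}^th(x''_a).$$
Assumption 3 holds with $\alpha=1$. A prior $Q$ with state distribution $p$ has risk
$$R(Q)=\lambda^2B(p)+h(1)-\mathbb E_Q[H(Y)],\qquad H(y):=\sum_ah\big(Q[A=a|Y=y]\big).\tag{11}$$
If some set of at most $j$ labels has posterior probability at least $\theta$ given $y$, then Jensen's inequality gives
$$H(y)\ge j\,h(\theta/j).\tag{12}$$

We allow the $\sigma_i$ to coincide, and count mass points as pairs $(i,a)$. This is harmless. The bounds below come from strict inequalities, which by continuity survive a small perturbation that makes the $\sigma_i$ distinct.

#### 4.5.2 Proof of Part (b)

Write $d=d(n,N,k,\kappa,\varepsilon)$. For $k\ge1$, take (5) with one output and squared error. Then $\mathcal H_k$ consists of a single prior, which has $k$ mass points. Hence $d\ge k$.

Put
$$s=\Big\lfloor\min\Big\{\frac{n-1}4,\frac\kappa{50\varepsilon}\Big\}\Big\rfloor,\qquad\text{so that}\quad s+1\ge\frac1{50}\min\{n,\kappa/\varepsilon\}.$$
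It suffices to show that $d$ is at least an absolute constant times $(s+1)N$.

If $s\ge1$, use the product model with scalar $\sigma_i$ and $t=4s$. Its dimension is $1+4s\le n$. Define $h$ with $\kappa'=\min\{\kappa,2s\}$ in place of $\kappa$, and with $\rho=1/\kappa'$. Put
$$G=\frac{\kappa'}{4s},\qquad J=h(1)-G,\qquad\lambda^2=G.$$
Then $12\varepsilon<G\le\frac12$ and $0<J\le3$. By (12), $H(y)\ge G$ always, and $H(y)\ge2G$ if at most $2s$ labels are possible given $y$. A uniform label independent of the state has $H\equiv G$.

*The case $N<64$.* If $s\ge1$, use a single state and a single output. The uniform prior has risk $J$. A prior with at most $2s$ mass points has risk at most $J-G<(1-\varepsilon)J$. Hence $d\ge s+1\ge(s+1)N/64$, and this is also true for $s=0$.

*The case $N\ge64$.* Put $M=2\lfloor N/64\rfloor\ge N/64$. Take a $64$-regular bipartite Ramanujan multigraph on $M$ vertices. The states are the vertices, and $\sigma_i=\pm1$ according to the side of $i$. The output is a uniformly random edge incident to the state. There are $32M\le N$ outputs.

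The uniform state distribution has $B=1$. All adjacency eigenvalues other than the top one are at most $16$, and the top eigenvector is constant. Therefore every $p$ satisfies
$$B(p)=\frac1{64}\sum_{\text{edges }ij}\frac{4p_ip_j}{p_i+p_j}\le\frac1{64}\sum_{\text{edges }ij}2\sqrt{p_ip_j}\le\frac14+\frac1M\Big(\sum_i\sqrt{p_i}\Big)^2.\tag{13}$$

Let $Q$ have at most $(s+1)M/(65\cdot144)$ mass points. Call a vertex *heavy* if it carries at least $s+1$ of them. Let $U$ consist of the heavy vertices and their neighbors, so that $|U|\le M/144$. Put $w=p(U)$. Cauchy–Schwarz on $U$ and on its complement gives
$$M^{-1/2}\sum_i\sqrt{p_i}\le\tfrac1{12}+\sqrt{1-w}.$$
Hence (13) implies $B(p)\le\frac32-w$.

If $s=0$, use the base model alone, with squared error. Every occupied vertex is heavy, so $w=1$ and $R(Q)\le\frac12<1-\varepsilon$. The uniform prior has risk $1$.

If $s\ge1$, note that when $I\notin U$, neither endpoint of $Y$ is heavy. At most $2s$ labels are then possible given $Y$. Thus $\mathbb E_Q[H(Y)]\ge G+(1-w)G$, and (11) gives
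$$R(Q)\le G\big(\tfrac32-w\big)+J-(1-w)G=J+\tfrac G2 .$$
The uniform prior has risk $J+G\le6$. The relative loss is therefore at least $G/12>\varepsilon$.

In both cases $d>(s+1)M/(65\cdot144)$, which proves (b). ∎

#### 4.5.3 Proof of Part (c)

Part (a) gives the upper bound. For the lower bound, use a base model with $N$ states, $\sigma_i=e_i\in\mathbb R^N$, and
$$W(y|i)=(1-\eta)\mathbf 1\{y=i\}+\eta/N,\qquad0<\eta<1.$$
Let $p^\circ$ be uniform. By symmetry its Bayes estimator has constant risk. Hence $B(p)\le B(p^\circ)\le1$, and $B(p)=B(p^\circ)$ only if $p$ has the same Bayes estimator. That estimator is the vector of posterior probabilities, which determines $p$ because $W>0$. So $p^\circ$ is the unique maximizer of $B$.

Fix $\eta$, $\lambda$ and $\rho$, with $1/\rho$ an integer. For large $m$, form the product model with $t=m^2$ labels, and let $P_m$ be its uniform prior. Let $Q_m$ maximize $R$ among priors with at most $m$ mass points, and let $p^{(m)}$ be its state distribution. By (11),
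$$\xi_m:=R(P_m)-R(Q_m)=\lambda^2\big(B(p^\circ)-B(p^{(m)})\big)+\mathbb E_{Q_m}[H(Y)]-\frac\kappa{m^2}.$$
We claim that
$$\liminf_{m\to\infty}m\,\xi_m\ge\kappa N(1-\eta)^2.\tag{14}$$

It is enough to consider a subsequence on which $m\xi_m$ is bounded above. Along it, $B(p^{(m)})\to B(p^\circ)$, and so $p^{(m)}\to p^\circ$. The output probabilities $q_y$ tend to $1/N$, and eventually $Q_m[I=y|Y=y]\ge1-\eta$ for every $y$.

Let $m_y$ be the number of mass points with state $y$. Apply (12) with $\theta=1-\eta$ and $j=m_y+1/\rho$, so that $\theta/j\le\rho$. Together with Cauchy–Schwarz, this gives
$$\mathbb E_{Q_m}[H(Y)]\ge\kappa(1-\eta)^2\sum_y\frac{q_y}{m_y+1/\rho}\ge\kappa(1-\eta)^2\,\frac{\big(\sum_y\sqrt{q_y}\big)^2}{m+N/\rho}.$$
This proves (14).

Finally, $R(P_m)\le\lambda^2+1+2\kappa\rho$. Given $0<\gamma<\kappa N$, we can thus choose $\eta,\lambda,\rho$ so small that $R(Q_m)<(1-\gamma/m)R(P_m)$ for all large $m$. Taking $m=\lfloor\gamma/\varepsilon\rfloor$ shows that $\sup_nd(n,N,k,\kappa,\varepsilon)>\lfloor\gamma/\varepsilon\rfloor$ for all small $\varepsilon$. Letting $\gamma\uparrow\kappa N$ proves (c). ∎

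**Remark.** For $\kappa=1$ and $\lambda\le1$, these models have $\beta=1$, $\Delta\le2$ and $\Gamma\le N$. By (14), the order $\Gamma/\varepsilon$ in Theorem 3 cannot be improved in general.

## 5 EXAMPLES

### 5.1 Binomial Model

With $m$ trials, $\Omega=[0,1]$ and no constraints, Theorem 1 gives $m+2$ mass points for every Bregman loss. The general bound $N(k+1)(n+1)$ gives $2m+2$. By Proposition 1, this model is not T-compatible.

### 5.2 Gaussian Model

Let $Y$ be an $N$-cell quantization of $X+Z$, where $Z\sim\mathcal N(0,I_n)$. Let $\Omega$ be a closed ball centered at the origin, and impose a power constraint $\mathbb E\|X\|^2\le c_1$ with $c_1>0$. Proposition 1 again rules out T-compatibility.

Theorem 1 lowers the bound from $2N(n+1)$ to $nN+2$. Under squared error, Theorem 2 shows that $11N+1$ mass points attain 90 percent of the largest Bayesian risk, in every dimension.

Without quantization, convexity of $t\mapsto1/t$ gives
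$$\Gamma\le\sup_{x,x'\in\Omega}\int\frac{W(y|x)^2}{W(y|x')}\,\mathrm dy=\mathrm e^{\Delta^2}.$$
Theorem 3 then gives a dimension-free bound in this case too.

## 6 CONCLUSION

For finite observation alphabets, this work has determined the exact worst-case support size of a sparsest least favorable prior, with and without T-compatibility. For nearly least favorable priors, it has determined the order in all parameters and the leading constant of the dimension-free bound. The same removal argument covers continuous observations, with $\chi^2$-information in place of the alphabet size. These are worst-case results, and a particular channel may need far fewer mass points. The exact value of $d(n,N,k,\kappa,\varepsilon)$ at a fixed $\varepsilon$ is not determined here.

## A PROOF OF PROPOSITION 1

If the vectors $W(\cdot|x)$ are linearly independent, then $|\Omega|\le N$ and the output distribution determines the prior. The model is therefore T-compatible.

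Conversely, suppose that the model is T-compatible and that the vectors are linearly dependent on a finite set $S\subseteq\Omega$. Let $\mathcal K\neq\{0\}$ be the space of signed measures $\nu$ on $S$ such that
$$\int W(y|x)\,\mathrm d\nu(x)=0\qquad\text{for all }y.$$
Summing over $y$ shows that every member of $\mathcal K$ has total mass zero.

Mix a strictly feasible prior with a small multiple of the uniform distribution on $S$. This gives a strictly feasible prior $P$ that charges every point of $S$. For $\nu\in\mathcal K$ and small $t\ne0$, the measure $P+t\nu$ lies in $\mathcal H_k$ and has the same output distribution as $P$. T-compatibility then implies
$$\int x\,W(y|x)\,\mathrm d\nu(x)=0$$
for every output of positive probability. The same holds for the other outputs, because for them $W(y|\cdot)$ vanishes on $S$.

Hence $\mathcal K$ is closed under multiplication by each coordinate of $x$, and so under multiplication by every polynomial. Choose $\nu\in\mathcal K$ and $s\in S$ with $\nu(\{s\})\ne0$. Multiplying by the polynomial $\prod_{s'\in S\setminus\{s\}}\|x-s'\|^2$ shows that $\delta_s\in\mathcal K$. This is impossible, since $\delta_s$ has total mass one. ∎
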